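\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\tr}{\operatorname{\mathsf{tr}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dop}{\delta_{\mathsf{op}}}
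\newcommand{\dF}{\delta_{\mathsf{F}}}
\newcommand{\esc}{\varepsilon_{\mathsf{sc}}}
\newcommand{\hesc}{\widehat{\varepsilon}_{\mathsf{sc}}}
\newcommand{\edis}{\varepsilon_{\mathsf{disc}}}
\newcommand{\pdata}{p_{\mathsf{data}}}
\newcommand{\Sin}{S_{\mathsf{in}}}
\newcommand{\Ssc}{S_{\mathsf{sc}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diff}{\mathrm{d}}

\title{Diffusion Models Adapt to Low-Dimensional Structure\\ Under Learned, State-Dependent Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Widely used diffusion samplers let a neural network choose the variance of the injected noise, coordinate by coordinate and as a function of the current iterate. Existing guarantees in terms of the intrinsic dimension $k$ do not cover such rules. We prove that $\wt O(k/\varepsilon)$ iterations suffice for every covariance rule that stays between the two classical DDPM variances, even a full matrix chosen adversarially from the entire past. The output is $\varepsilon$-accurate in total variation, up to an unavoidable displacement that is much smaller than the early-stopping noise. We then determine what this requires of a learned score. Under the standard score matching loss, $\wt O(k/\varepsilon+\sqrt d)$ iterations suffice in ambient dimension $d$, and the term $\sqrt d$ is necessary. No training distribution chosen independently of the variance rule removes it. A denoising loss computed along an auxiliary process, which can be simulated from data, does remove it.
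\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A diffusion model \citep{sohl2015,ho2020,song2021} turns Gaussian noise into a sample by calling a learned score function many times. The number of calls used in practice is far below the dimension $d$ of the data. One explanation is that the data have a much smaller intrinsic dimension $k$, and that the sampler benefits from this without being told \citep{li2024adapting,huang2024,potaptchik2024,li2025odt,liang2025}. For this explanation to hold, it has to apply to the samplers and training objectives that are actually used.

Given score estimates $\{s_t\}$, we study samplers of the form
\begin{equation}\label{eq:sampler}
Y_{t-1}=\frac1{\sqrt{\alpha_t}}\Big(Y_t+\eta_t s_t(Y_t)+\Sigma_t^{1/2}Z_t\Big),\qquad t=T,\dots,2,
\end{equation}
where the $Z_t$ are independent $\cN(0,I_d)$ vectors. The scalar $\eta_t$ and the positive semidefinite matrix $\Sigma_t$ may be \emph{arbitrary measurable functions of} $(Y_T,\dots,Y_t)$.

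The first adaptation results required exactly calibrated coefficients. \citet{cai2026} showed that calibration can be relaxed when $\eta_t$ and $\Sigma_t=\sigma_t^2I_d$ are deterministic. Their observation is that such a sampler follows an auxiliary Gaussian process $\sqrt{\oa_t}X_0+\sqrt{v_t}Z$, whose variance $v_t$ differs slightly from that of the forward process. Two gaps remain between this result and practice.

The first concerns the sampler. In Improved DDPM \citep{nichol2021}, and in the models built on it \citep{dhariwal2021,peebles2023}, $\Sigma_t$ is a diagonal matrix that a network computes from $Y_t$. The accumulated noise is then anisotropic, non-Gaussian and correlated with the sample being formed, so no scalar $v_t$ describes it. Comparing transition kernels in KL divergence costs order $d/T^2$ per step, which yields only $\wt O(d/\varepsilon^2)$ iterations.

The second concerns the score. \citet{cai2026} measure its error along the auxiliary process, whereas networks are trained along the forward process. They leave open whether this shift can be controlled by the usual training guarantee. We therefore ask:
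\begin{center}
\emph{Does a sampler that chooses its own noise covariance adapt to low-dimensional structure,\\ and which training guarantee does it need?}
\end{center}

\paragraph{Our contribution.}
We answer both parts, with the dependence on $d$ determined up to logarithmic factors. Consider all covariance rules with values between the two classical DDPM variances.
\begin{itemize}
\item \emph{Adaptation holds for every such rule.} With scores that are accurate along a suitable auxiliary process, $\wt O(k/\varepsilon)$ iterations suffice (Theorem~\ref{thm:main}). The rule need not be accurate, continuous, diagonal or Markov.
\item \emph{The standard training loss costs an additive $\sqrt d$.} With scores that are accurate along the forward process, $\wt O(k/\varepsilon+\sqrt d)$ iterations suffice (Theorem~\ref{thm:standard}). With $T\le\sqrt d$ iterations, a score error of $\exp(-\wt\Omega(d/T^2))$ can ruin almost every sample, already for deterministic scalar coefficients (Theorem~\ref{thm:lower}). This settles the question of \citet{cai2026} for the samplers considered here.
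\item \emph{Training can remove the $\sqrt d$, but only by using the variance rule.} No fixed noise augmentation works for all rules (Theorem~\ref{thm:lower}). A denoising loss along the auxiliary process does (Theorem~\ref{thm:loss}).
\end{itemize}
Two norms of the deviation from calibration govern these results. Its operator norm controls the error with exact scores. Its Frobenius norm controls how much the standard training error is amplified.

\section{Preliminaries and problem setup}\label{sec:setup}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_{\mathsf F}$ for the operator and Frobenius norms.

\paragraph{Forward process.}
Start from $X_0\sim\pdata$ on $\bR^d$ and let $X_t=\sqrt{\alpha_t}X_{t-1}+\sqrt{1-\alpha_t}\,\ol Z_t$, with independent standard Gaussian $\ol Z_t$. Put $\oa_t=\prod_{i\le t}\alpha_i$. We use the schedule of \citet{cai2026},
\begin{equation}\label{eq:schedule}
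\oa_T=T^{-C_0},\qquad \oa_{t-1}=\oa_t+C_1\frac{\log T}{T}\,\oa_t(1-\oa_t).
\end{equation}

\paragraph{Reverse process.}
Let $s_t^\star=\nabla\log p_{X_t}$. A score estimate $s_t$ defines the denoiser
\[
D_t(x)=\frac{x+(1-\oa_t)s_t(x)}{\sqrt{\oa_t}},
\]
and the true score gives $D_t^\star(x)=\E[X_0\mid X_t=x]$. We start \eqref{eq:sampler} from $Y_T\sim\cN(0,(1-\oa_T)I_d)$. Starting from $\cN(0,I_d)$ instead changes the law of the trajectory by at most $\sqrt d\,T^{-C_0}$ in total variation (TV).

\paragraph{Update coefficient choices.}
The calibrated DDPM coefficients are
\[
\eta_t^\star=1-\alpha_t,\qquad \sigma_t^{\star2}=\frac{(1-\alpha_t)(\alpha_t-\oa_t)}{1-\oa_t}.
\]
We describe a general rule by its relative deviations $b_t=\eta_t/\eta_t^\star-1$ and $A_t=\Sigma_t^{1/2}/\sigma_t^\star-I_d$, and set
\begin{equation}\label{eq:deltas}
\dop=\sup\max\big\{\|A_t\|,\,|b_t|\big\},\qquad
\dF=\sup\max\big\{\|A_t\|_{\mathsf F},\,\sqrt d\,|b_t|\big\}.
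\end{equation}
The suprema run over all steps and histories, so $\dop\le\dF\le\sqrt d\,\dop$. The main case of interest is
\begin{equation}\label{eq:range}
1-\alpha_t\le\eta_t\le2(1-\sqrt{\alpha_t}),\qquad
\sigma_t^{\star2}I_d\preceq\Sigma_t\preceq(1-\alpha_t)I_d .
\end{equation}
This range contains the following samplers.
\begin{itemize}
\item \emph{DDPM} with either variance of \citet{ho2020}, the choice $\eta_t=\sigma_t^2=1-\alpha_t$, and the exponential integrator, which has $\eta_t=2(1-\sqrt{\alpha_t})$ and $\sigma_t^2=1-\alpha_t$.
\item \emph{Improved DDPM} \citep{nichol2021} with interpolation weights in $[0,1]$. Each diagonal entry of $\Sigma_t$ is a network output between $\sigma_t^{\star2}$ and $\alpha_t(1-\alpha_t)$.
\item \emph{Analytic-DPM} \citep{bao2022a}, which uses $\sigma_t^2=(1-\alpha_t)\big(1-\frac{1-\alpha_t}{d}\E|s_t^\star(X_t)|^2\big)$.
\item \emph{Diagonal and non-diagonal covariance models} \citep{bao2022b,xia2026}, once their eigenvalues are clipped to \eqref{eq:range}.
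\end{itemize}

\paragraph{Intrinsic low-dimensional structure.}
Following \citet{li2024adapting}, we assume two properties of the support $\cX$ of $\pdata$, for some $k\ge1$.
\begin{itemize}
\item (\textbf{Low-dimensionality}) $\cX$ is covered by $\exp(C_{\mathsf{cover}}k\log T)$ balls of radius $T^{-C_1}$.
\item (\textbf{Bounded support}) $\sup_{x\in\cX}|x|\le R\coloneqq T^{c_R}$, where $c_R>0$.
\end{itemize}
We take $C_0\ge2c_R+5$ and $C_1\ge2C_0+4$, and assume that $T$ exceeds a large constant. The letters $C$ and $c$ denote large and small positive constants that depend only on $C_0,C_1,c_R,C_{\mathsf{cover}}$. No relation between $d$ and $T$ is assumed unless stated.

\paragraph{Measuring accuracy.}
For $r\ge0$ let
\[
\TV_r(U,U')=\inf\bP\big(|U-U'|>r\big),
\]
where the infimum is over couplings. Thus $\TV_0=\TV$. Our upper bounds use the radii
\begin{equation}\label{eq:radii}
r=C\dop\sqrt{(1-\oa_1)(d+k\log^2T)},\qquad r_0=C\sqrt{(1-\oa_1)k\log T}.
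\end{equation}
For large $d$, the radius $r$ is a fraction $O(\dop)$ of the length $\sqrt{(1-\oa_1)d}$ of the noise already present in $X_1$. Such a tolerance cannot be avoided. If $\pdata$ is a point mass at the origin and $\eta_t=\sigma_t^2=1-\alpha_t$, then $Y_1$ and $X_1$ are centered Gaussians with variance ratio $1+\Theta(\dop)$. As $d\to\infty$, their lengths differ by $\Theta(r)$.

\section{Results}\label{sec:results}

We first define an auxiliary process that makes sense for state-dependent coefficients. Draw a forward trajectory $(X_t)$ and put $\wh X_T=X_T$. For $t=T,\dots,2$, solve the first equation below for $\wh Z_t$ and insert the result in the second:
\begin{subequations}\label{eq:aux}
\begin{align}
X_{t-1}&=\frac1{\sqrt{\alpha_t}}\Big(X_t+\eta_t^\star\,\frac{\sqrt{\oa_t}D_t(\wh X_t)-X_t}{1-\oa_t}+\sigma_t^\star\wh Z_t\Big),\\
\wh X_{t-1}&=\frac1{\sqrt{\alpha_t}}\Big(\wh X_t+\eta_ts_t(\wh X_t)+\Sigma_t^{1/2}\wh Z_t\Big).
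\end{align}
\end{subequations}
Here $\eta_t$ and $\Sigma_t$ are evaluated at $(\wh X_T,\dots,\wh X_t)$. In words, we extract the noise with which a calibrated step would retrace the forward trajectory, and feed it to the sampler. The process can be simulated from a data point, and it equals $(X_t)$ for calibrated coefficients.

The score errors along the two processes are
\[
\esc^2=\frac1T\sum_{t=2}^T(1-\oa_t)\,\E\big|(s_t-s_t^\star)(X_t)\big|^2,\qquad
\hesc^{\,2}=\frac1T\sum_{t=2}^T(1-\oa_t)\,\E\big|(s_t-s_t^\star)(\wh X_t)\big|^2 .
\]
The first is the excess risk of standard noise-prediction training. Finally, put
\[
\edis=k\log^2T\,\Big(\frac1T+\dop\Big).
\]

\begin{theorem}\label{thm:main}
For every measurable coefficient rule and every score estimate, the sampler \eqref{eq:sampler} satisfies
\begin{equation}\label{eq:main}
\TV_r(X_1,Y_1)+\TV_{r_0}\big(X_0,D_1^\star(Y_1)\big)\le C\Big(\edis+\hesc\sqrt{\log T}\Big).
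\end{equation}
\end{theorem}

The rule enters $\edis$ only through $\dop$. With exact scores, the bound on the second term involves $d$ nowhere: after one more denoising step, the output lies within $r_0$ of a true sample, except with probability $O(\edis)$.

The proof runs a calibrated chain alongside the sampler, using the same Gaussian vectors and the same network outputs. The sampler then looks like calibrated DDPM whose denoiser is queried at a displaced point. The displacement can be $\dop\sqrt d$ noise standard deviations long, so a Lipschitz bound is of no use. However, it changes the posterior of $X_0$ only through its inner product with $X_0$. After centering, this inner product is a semimartingale of size $\wt O(k\dop)$. A duality argument turns this into a bound on the total squared change in the denoiser (Lemma~\ref{lem:stability}).

The next theorem replaces $\hesc$ by the quantity that standard training controls.

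\begin{theorem}\label{thm:standard}
For every measurable coefficient rule and every score estimate,
\begin{equation}\label{eq:standard}
\TV_r(X_1,Y_1)\le C\Big(\edis+T^{C(\dF+\dF^2)}\,\esc\sqrt{\log T}\Big).
\end{equation}
\end{theorem}

We now discuss the consequences of these bounds and their sharpness.

\paragraph{Low-dimensional adaptation.}
In the range \eqref{eq:range} one has $\dop=O(\log T/T)$, which gives the following.

\begin{corollary}\label{cor:practical}
Every rule that satisfies \eqref{eq:range} for all histories obeys
\begin{equation}\label{eq:cor}
\TV_r(X_1,Y_1)\le C\Big(\frac{k\log^3T}{T}+\hesc\sqrt{\log T}\Big).
\end{equation}
The same bound holds with $\esc$ in place of $\hesc$ if $T\ge\sqrt d\log^2T$. For Analytic-DPM as defined in Section~\ref{sec:setup}, it holds with $\esc$ for every $d$.
\end{corollary}

An adversarial covariance therefore achieves the rate $\wt O(k/T)$ known for calibrated DDPM \citep{li2025odt,liang2025}. Under the standard loss the iteration complexity is $\wt O(k/\varepsilon+\sqrt d)$. The term $\sqrt d$ is a threshold and is not multiplied by $1/\varepsilon$.

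\paragraph{Necessity of the ambient dimension.}
Below this threshold, an extremely accurate score can lead to complete failure.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ for which the following hold.
\begin{enumerate}
\item[(a)] Let $\eta_t=\eta_t^\star$ and let $\Sigma_t=\sigma_t^2I_d$ be deterministic, with $1+\vartheta\le\sigma_t^2/\sigma_t^{\star2}\le2$. Assume $\vartheta\in[1/T,1]$ and $d\vartheta^2\ge C\log T$. Take any target $\pdata$ as in Section~\ref{sec:setup}, and any $\varsigma\in[1,TR]$ with $\sup_{x\in\cX}|x|^2\le c\,d\vartheta^3\varsigma^2$; the value $\varsigma=TR$ always qualifies. Let $s_t$ be the exact scores of the mixture
\[
(1-\pi)\,\pdata+\pi\,\cN(0,\varsigma^2I_d),\qquad \pi=e^{-c_0d\vartheta^2}.
\]
Then, relative to $\pdata$,
\[
\esc\le e^{-cd\vartheta^2}\qquad\text{and}\qquad\TV_{\sqrt d/5}(X_1,Y_1)\ge1-e^{-cd\vartheta^2}.
\]
\item[(b)] Let $T\le\sqrt d$, let $\pdata$ be the point mass at the origin, and put $\zeta=\exp(-cd\log^2T/T^2)$. For any probability measures $\nu_2,\dots,\nu_T$ on $\bR^d$, there are a diagonal rule in the range of Improved DDPM and a score estimate such that
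\[
\frac1T\sum_{t=2}^T(1-\oa_t)\int|s_t-s_t^\star|^2\,\diff\nu_t\le\zeta
\qquad\text{and}\qquad\TV_{\sqrt d/5}(X_1,Y_1)\ge1-\zeta .
\]
\end{enumerate}
\end{theorem}

A constant variance ratio $1+\vartheta$ has $\dF^2\asymp d\vartheta^2$. Part (a) thus shows that the amplification in \eqref{eq:standard} must be exponential in $\dF^2$. It applies to $\eta_t=\sigma_t^2=1-\alpha_t$, with $\vartheta=C_1\log T/T$, whenever $T\le\sqrt d$. The threshold in Corollary~\ref{cor:practical} is therefore sharp up to a factor $\log^2T$.

The estimate in part (a) is a natural one. It is the perfect model of a data set with an exponentially small fraction of white-noise outliers. The sampler's excess noise makes its iterates look like noised outliers, and the score then drives them toward the outlier component.

For a known scalar variance, one could train at the effective variance $v_t$ instead. Part (b) shows that no analogous choice serves all learned variances at once. It covers any perturbation or mixture of noise levels that is fixed in advance.

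\paragraph{A training loss that restores adaptation.}
Fix a coefficient rule and consider the denoising loss along \eqref{eq:aux},
\[
\cL(s)=\sum_{t=2}^T\Big(\frac{\oa_{t-1}}{1-\oa_{t-1}}-\frac{\oa_t}{1-\oa_t}\Big)\,\E\big|D_t(\wh X_t)-X_0\big|^2 ,
\]
where both $D_t$ and $\wh X_t$ are computed from $s$. This loss has an unbiased estimate from data and does not involve the true score. For calibrated coefficients it is the usual denoising loss.

\begin{theorem}\label{thm:loss}
For every measurable coefficient rule and every score estimate,
\[
\TV_r(X_1,Y_1)\le C\Big(\edis+\sqrt{\big(\cL(s)-\cL(s^\star)\big)_+}\Big).
\]
\end{theorem}

In particular, for any rule in \eqref{eq:range}, an $\varepsilon^2$-approximate minimizer of $\cL$ achieves accuracy $O(\varepsilon)$ in $\wt O(k/\varepsilon)$ iterations, whatever the value of $d$.

\paragraph{Comparison with existing lower bounds.}
\citet{li2024adapting} and \citet{liang2025} show that an uncalibrated step deviates from the forward process by an amount that grows with $d$. \citet{cai2026} explain that this deviation can be a harmless change of noise level. The failure in Theorem~\ref{thm:lower} is not of that kind, since the output lies at distance of order $\sqrt d$ or more from the data. The $\wt\Omega(\sqrt d)$ bound of \citet{xun2026} holds for all algorithms, but uses targets whose metric entropy grows with $d$. Ours concerns specific samplers and holds even for a point mass. \citet{cao2026} exhibit a related failure of $L^2$-accurate scores for Langevin dynamics.

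\section{Other related works}

\paragraph{Adaptation to low-dimensional structures.}
For calibrated samplers, covering numbers have been refined to information-theoretic quantities \citep{aghapour2026,wainwright2026}. Specially designed samplers are faster than DDPM: \citet{chen2026high} need $\wt O(k)$ score queries with polylogarithmic dependence on the accuracy, and \citet{chen2026settling} need $\wt O(\sqrt k)$ given sufficiently accurate scores. These methods prescribe their own noise and do not cover the rules in \eqref{eq:range}. \citet{kadkhodaie2026} allow flexible scalar noise by using a denoiser that infers the noise level.

\paragraph{Learned covariances and exposure bias.}
\citet{akhtar2026} quantify the gain in path KL divergence from matching the posterior covariance. We assume nothing about the quality of the covariance. The mismatch between training inputs and sampling inputs is known empirically as exposure bias, and \citet{ning2023} address it by perturbing the training inputs. Extracting noise from a forward trajectory, as in \eqref{eq:aux}, resembles DDPM inversion in image editing \citep{huberman2024}.

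\paragraph{Tools.}
We work in the coordinates of stochastic localization \citep{eldan2013,montanari2023}. Lemma~\ref{lem:calibrated}, on calibrated DDPM, is essentially known, and we prove it for completeness. Its change of variables and use of Jensen's inequality follow \citet{li2025odt}, and its use of the I--MMSE identity follows \citet{aghapour2026}. The duality in Lemma~\ref{lem:stability} is in the spirit of classical estimates for projecting a semimartingale onto a smaller filtration. In Lemma~\ref{lem:measure}, the device of trading a covariance perturbation for a drift is adapted from \citet{eldan2020}.

\section{Discussion}

Low-dimensional adaptation survives arbitrary state-dependent changes of the DDPM covariance within the classical range. The guarantee provided by standard training is more fragile. For this class it requires about $\sqrt d$ iterations, unless training takes the variance rule into account.

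Several questions remain. First, our bounds are informative for perturbations of DDPM. Unlike the scalar theory of \citet{cai2026}, they do not cover DDIM-type coefficients, because Lemma~\ref{lem:stability} uses the martingale structure of the DDPM posterior. Second, we prove lower bounds for the dependence on $d$, but not for the term $\edis$. Third, Theorem~\ref{thm:loss} concerns the population loss. Evaluating $\cL$ requires unrolling the sampler, and we have not studied the statistical or computational cost of minimizing it.

\appendix

\section{Analysis}\label{sec:analysis}

\subsection{Preliminaries}

\paragraph{Rescaling.}
Let $n=T-1$ and index the steps by $j=T-t\in\{0,\dots,n\}$. Sums over $j$ run over $0\le j<n$ unless stated otherwise. Put
\[
\lambda_j=\frac{\oa_t}{1-\oa_t},\qquad\Delta_j=\lambda_{j+1}-\lambda_j,\qquad h_j=\frac{\Delta_j}{\lambda_j},\qquad h=\frac{2C_1\log T}{T},\qquad H=hT .
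\]
The schedule \eqref{eq:schedule} gives $h_j=\frac{1-\alpha_t}{\alpha_t-\oa_t}=\frac{h/2}{1-\oa_th/2}$. Hence $\Delta_j$ is increasing, and
\begin{equation}\label{eq:grid}
\frac h2\le h_j\le h,\qquad\lambda_0\le2T^{-C_0},\qquad T^2\le\lambda_n\le T^{2C_1},\qquad\frac{1-\alpha_t}{\sigma_t^{\star2}}=1+h_j .
\end{equation}

Multiply every iterate at step $t$ by $\sqrt{\oa_t}/(1-\oa_t)$, and write $X=X_0$. By time inversion of Brownian motion, the forward trajectory becomes
\[
\theta_j=\lambda_jX+W_j ,
\]
where $X$, $W_0\sim\cN(0,\lambda_0I)$ and the increments $w_j=W_{j+1}-W_j\sim\cN(0,\Delta_jI)$ are independent. Let $\cF_j=\sigma(\theta_0,\dots,\theta_j)$ and $\cG_j=\sigma(X,\theta_0,\dots,\theta_j)$. The law of $X$ given $\cF_j$ is $\mu_{j,\theta_j}$, where
\[
\mu_{j,\theta}(\diff x)\propto\exp\big(\ip{\theta}{x}-\lambda_j|x|^2/2\big)\,\pdata(\diff x).
\]
Let $m_j(\theta)$ and $V_j(\theta)=\nabla m_j(\theta)$ be the mean and covariance of $\mu_{j,\theta}$. Without an argument, $m_j$ and $V_j$ are evaluated at $\theta_j$.

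We write $D_j,A_j,b_j$ for $D_t,A_t,b_t$ as functions of the rescaled inputs. At corresponding points, $\lambda_j|D_j(\cdot)-m_j(\cdot)|^2=(1-\oa_t)|s_t-s_t^\star|^2$. Substitution turns \eqref{eq:sampler} into
\begin{equation}\label{eq:y}
y_{j+1}=y_j+\Delta_j\wh m_j+b_j(\Delta_j\wh m_j-h_jy_j)+(I+A_j)\xi_j,\qquad\wh m_j\coloneqq D_j(y_j),
\end{equation}
with $y_0\sim\cN(0,\lambda_0I)$ and $\xi_j=\sqrt{\Delta_j}Z_t$.

\paragraph{Auxiliary sequences.}
For an arbitrary path $(\theta_0,\dots,\theta_n)$, define $(y_j)$ by \eqref{eq:y} with
\[
y_0=\theta_0,\qquad\xi_j=\theta_{j+1}-\theta_j-\Delta_j\wh m_j .
\]
Then $y_j,\wh m_j,A_j,b_j$ are functions of $\theta_0,\dots,\theta_j$. Put
\[
N_j=y_j-\theta_j,\qquad u_j=\wh m_j-m_j,\qquad S=\sum_j\Delta_j|u_j|^2 .
\]
We use three laws for the path. A subscript $n$ denotes the law of $\theta_n$.
\begin{itemize}
\item $P$ is the law of the rescaled forward trajectory. Under $P$, the sequence $(y_j)$ is the rescaled auxiliary process \eqref{eq:aux}.
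\item Under $Q$, $\theta_0\sim\cN(0,\lambda_0I)$ and $\theta_{j+1}\mid\cF_j\sim\cN(\theta_j+\Delta_j\wh m_j,\Delta_jI)$. Then $(y_j)$ is the rescaled sampler.
\item $Q^\star$ is defined like $Q$, with $m_j$ in place of $\wh m_j$. It is calibrated DDPM with exact scores.
\end{itemize}
In the proofs of the upper bounds, $\E$ and $\bP$ refer to the forward model, including $X$.

\paragraph{A norm for high-probability bounds.}
Let $K=C_2k\log T$, where the constant $C_2$ is large enough that
\begin{equation}\label{eq:K}
K\ge C_{\mathsf{cover}}k\log T+4,\qquad 8R^2\lambda_nTe^{-K}\le T^{-2}.
\end{equation}
Write $\delta=\dop$ and $\kappa=\delta KH$, so that $hK+\kappa\asymp\edis$. In proving Theorems~\ref{thm:main}, \ref{thm:standard} and~\ref{thm:loss} we may assume
\begin{equation}\label{eq:small}
hK\le c,\qquad\kappa\le c,
\end{equation}
since the claims are trivial otherwise. For a real random variable $\xi$ define
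\[
\|\xi\|_*=\inf\big\{a>0:\ \E e^{K|\xi|/a}\le e^K\big\}.
\]
This is an Orlicz norm. It is monotone in $|\xi|$, is not increased by conditional expectation, and satisfies $\|1\|_*=1$.

\begin{lemma}\label{lem:norm}
\begin{enumerate}
\item[(i)] $\bP(|\xi|>2\|\xi\|_*)\le e^{-K}$ and $\|\xi\|_{L^K}\le2\|\xi\|_*$.
\item[(ii)] For at most $T$ variables, $\|\max_i|\xi_i|\|_*\le2\max_i\|\xi_i\|_*$.
\item[(iii)] Let $M=\sum_iB_i\omega_i$, where $\omega_i$ is standard Gaussian and independent of the past, and the matrix $B_i$ is determined by the past. Put $\Gamma=\sum_iB_iB_i^\top$. If $M$ is scalar, then $\|M\|_*\le\sqrt{2K\|\Gamma\|_*}$. In general, if $\tr\Gamma\le v_1$ and $\|\Gamma\|\le v_2$ almost surely, then $\big\||M|^2\big\|_*\le4v_1+16Kv_2$.
\end{enumerate}
\end{lemma}

The low-dimensionality assumption is used only through the next lemma.

\begin{lemma}\label{lem:posterior}
The mutual information satisfies $I(X;\theta_n)\le K$. For each $j\le n$,
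\[
\big\|\lambda_j|X-m_j|^2\big\|_*\le16K,\qquad\|\lambda_j\tr V_j\|_*\le8K,\qquad\|\ip{W_j}{X-m_j}\|_*\le12K .
\]
\end{lemma}

\begin{lemma}\label{lem:calibrated}
$\KL(P\,\|\,Q^\star)\le2hK$ and $\TV(P_n,Q^\star_n)\le5hK$.
\end{lemma}

\begin{lemma}\label{lem:compare}
Let $\mathcal D=hK+\E[1\wedge\sqrt S]$. Then $\TV(P_n,Q_n)\le C\mathcal D$, and $Q(G)\le2P(G)+C\mathcal D$ for every path event $G$.
\end{lemma}

\paragraph{The stopped displacement.}
Under $P$ we have $\xi_j=w_j+\Delta_j(X-\wh m_j)$ and $h_j\theta_j=\Delta_jX+h_jW_j$. Therefore $N_{j+1}=(1-b_jh_j)N_j+f_j$, where
\begin{equation}\label{eq:f}
f_j\coloneqq A_j\xi_j+b_j(\Delta_j\wh m_j-h_j\theta_j)=A_jw_j+\Delta_j(A_j-b_jI)(X-\wh m_j)-b_jh_jW_j .
\end{equation}
The first expression shows that $f_j$ is $\cF_{j+1}$-measurable. Define
\[
\chi_{-1}=1,\qquad\chi_j=\ind\Big\{\sum_{i\le j}\Delta_i|u_i|^2\le KH\Big\},\qquad(\ol A_j,\ol b_j,\ol f_j)=\chi_j\,(A_j,b_j,f_j),
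\]
and let
\begin{equation}\label{eq:Nbar}
\ol N_0=0,\qquad\ol N_{j+1}=(1-\ol b_jh_j)\ol N_j+\ol f_j .
\end{equation}
Both $\chi_j$ and $\ol N_j$ are $\cF_j$-measurable, and $\ol N_j=N_j$ whenever $\chi_{j-1}=1$. Since $\sum_j\chi_j\Delta_j|u_j|^2\le KH$, Lemma~\ref{lem:posterior} gives
\begin{equation}\label{eq:V}
\cV\coloneqq\sum_j\Delta_j\big(|X-m_j|^2+\chi_j|X-\wh m_j|^2\big),\qquad\|\cV\|_*\le50KH .
\end{equation}
The next three lemmas assume \eqref{eq:small}. The second is the main step.

\begin{lemma}\label{lem:size}
For each $l\le n$, $\big\||\ol N_l|^2\big\|_*\le C\delta^2\lambda_l(d+KH)$.
\end{lemma}

\begin{lemma}\label{lem:stability}
Let $\Sin=\sum_j\Delta_j|m_j(\theta_j+\ol N_j)-m_j|^2$. Then
\[
\E\Sin\le C\kappa^2+T^{-2}.
\]
Moreover, there is an event $\cE$ with $\bP(\cE^{\mathrm c})\le2Te^{-K}$ on which $\lambda_j|m_j(\theta_j+\ol N_j)-m_j|^2\le K$ for all $j\le n$. In particular $\Sin\le KH$ on $\cE$.
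\end{lemma}

\begin{lemma}\label{lem:measure}
For each $l\le n$ there is a positive random variable $\Lambda_l$ such that $\E[\Lambda_lF(\theta_l+\ol N_l)]=\E F(\theta_l)$ for all measurable $F\ge0$, and
\[
\bP\big(\Lambda_l^{-1}>CT^{C(\dF+\dF^2)}\big)\le3T^{-2}.
\]
\end{lemma}

\subsection{Proof of Theorems~\ref{thm:main}, \ref{thm:standard} and \ref{thm:loss}}

\paragraph{Reduction to $S$.}
Let $r'=C\delta\sqrt{\lambda_n(d+KH)}$ and consider the path event
\[
G=\{|N_n|>r'\}\cup\{\lambda_n|m_n(y_n)-m_n(\theta_n)|^2>K\}.
\]
We have $N_n=\ol N_n$ unless $S>KH\ge1$. Lemmas~\ref{lem:norm}(i), \ref{lem:size} and~\ref{lem:stability} therefore give $P(G)\le\E[1\wedge\sqrt S]+3Te^{-K}$. By Lemma~\ref{lem:compare}, $Q(G)\le C\mathcal D$.

Couple a path from $Q$ with the forward model so that the two values of $\theta_n$ differ with probability $\TV(P_n,Q_n)\le C\mathcal D$. By Lemmas~\ref{lem:norm}(i) and~\ref{lem:posterior}, the forward model has $\lambda_n|X-m_n|^2\le32K$ with probability at least $1-e^{-K}$. So, except with probability $C\mathcal D$, the sampler's $y_n$ is within $r'$ of the forward $\theta_n$, and $m_n(y_n)$ is within $7\sqrt{K/\lambda_n}$ of $X$. Undoing the rescaling multiplies $r'$ by $\sqrt{(1-\oa_1)/\lambda_n}$, and $1/\lambda_n\le2(1-\oa_1)$. This gives the radii \eqref{eq:radii} and
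\begin{equation}\label{eq:master}
\TV_r(X_1,Y_1)+\TV_{r_0}(X_0,D_1^\star(Y_1))\le C\big(hK+\E[1\wedge\sqrt S]\big).
\end{equation}

Next let
\[
S^\circ=\sum_j\chi_{j-1}\Delta_j|u_j|^2,\qquad\Ssc=\sum_j\chi_{j-1}\Delta_j|D_j(y_j)-m_j(y_j)|^2 .
\]
Either $S^\circ=S$ or $S^\circ>KH$, so $1\wedge\sqrt S=1\wedge\sqrt{S^\circ}$. When $\chi_{j-1}=1$ we have $y_j=\theta_j+\ol N_j$, and hence
\[
u_j=\big(D_j(y_j)-m_j(y_j)\big)+\big(m_j(\theta_j+\ol N_j)-m_j\big).
\]
Thus $\sqrt{S^\circ}\le\sqrt{\Ssc}+\sqrt{\Sin}$, and Lemma~\ref{lem:stability} yields
\begin{equation}\label{eq:split}
\E[1\wedge\sqrt S]\le\E[1\wedge\sqrt{\Ssc}]+C\kappa+T^{-1}.
\end{equation}

\paragraph{Theorem~\ref{thm:main}.}
Since $\Delta_j\le h\lambda_j$, we have $\E\Ssc\le H\hesc^{\,2}$. Combine this with \eqref{eq:master} and \eqref{eq:split}.

\paragraph{Theorem~\ref{thm:standard}.}
Let $L=CT^{C(\dF+\dF^2)}$ be the threshold of Lemma~\ref{lem:measure}. Except with probability $3/T$, we have $L\Lambda_j\ge1$ for all $j$, and then
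\[
\Ssc\le L\sum_j\Lambda_j\Delta_j\big|D_j(\theta_j+\ol N_j)-m_j(\theta_j+\ol N_j)\big|^2 .
\]
By Lemma~\ref{lem:measure} the right side has expectation at most $LH\esc^2$. So $\E[1\wedge\sqrt{\Ssc}]\le3/T+\sqrt{LH}\,\esc$. Combine this with \eqref{eq:master} and \eqref{eq:split}.

\paragraph{Theorem~\ref{thm:loss}.}
Write $S(s)$ to show the dependence on the score estimate. Because $\wh m_j$ is $\cF_j$-measurable, $\E[|\wh m_j-X|^2\mid\cF_j]=|u_j|^2+\tr V_j$. The last term does not depend on $s$, so
\[
\E S(s)=\cL(s)-\cL(s^\star)+\E S(s^\star).
\]
Now take the estimate to be $s^\star$, so that $\Ssc=0$. On $\cE$ we get $S^\circ\le\Sin\le KH$, and hence $S=S^\circ\le\Sin$. Off $\cE$ we use $S\le4R^2\lambda_n$. Lemma~\ref{lem:stability} and \eqref{eq:K} give $\E S(s^\star)\le C\kappa^2+2T^{-2}$. The theorem follows from \eqref{eq:master} and $\E[1\wedge\sqrt S]\le\sqrt{\E S}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

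In this subsection $(y_j)$ is the rescaled sampler, so $Y_1=\sqrt{\oa_1}\,y_n/\lambda_n$. We may assume $h\le0.1$. Put $R_0=\sup_{x\in\cX}|x|$. Since $1-\oa_1\le T^{-2}$, Gaussian concentration gives
\begin{equation}\label{eq:X1}
\bP\big(|X_1|>R_0+2\sqrt d/T\big)\le e^{-d/2}.
\end{equation}

\paragraph{Part (a): the score error.}
Let $q=\cN(0,\varsigma^2I)$ and $\gamma_j=\varsigma^2\lambda_j$. Let $Z_j^p(y)$ and $Z_j^q(y)$ be the integrals of $\exp(\ip yx-\lambda_j|x|^2/2)$ against $\pdata$ and $q$. Then
\[
\log Z_j^p(y)\le R_0|y|,\qquad\log Z_j^q(y)=\frac{\varsigma^2|y|^2}{2(1+\gamma_j)}-\frac d2\log(1+\gamma_j).
\]
The posterior mean under $q$ is $m_j^q(y)=\varsigma^2y/(1+\gamma_j)$. As functions of $y$, the denoiser of the mixture and the posterior weight of the data component are
\[
D_j=\omega_jm_j+(1-\omega_j)m_j^q,\qquad\omega_j=\frac{(1-\pi)Z_j^p}{(1-\pi)Z_j^p+\pi Z_j^q}.
\]
The ratio $Z_j^q/Z_j^p$ is the likelihood ratio of $\theta_j$ under the two priors, and $(1-\omega_j)^2\le1-\omega_j\le2\pi Z_j^q/Z_j^p$. Writing $\E_q$ for expectation under the prior $q$, we get
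\[
\E|D_j(\theta_j)-m_j(\theta_j)|^2\le2\pi\,\E_q|m_j^q(\theta_j)-m_j(\theta_j)|^2\le4\pi(d\varsigma^2+R^2).
\]
So $\esc^2\le\pi dT^C$. Since $d\le T^2\cdot d\vartheta^2$ and $d\vartheta^2$ exceeds a large multiple of $\log T$, this gives $\esc\le e^{-cd\vartheta^2}$.

\paragraph{Part (a): the trajectory.}
Set $c_0=1/(10\cdot400^2)$. Write $\sigma_t^2/\sigma_t^{\star2}=1+\vartheta_j$ and
\[
g_j=\frac{\gamma_j}{1+\gamma_j},\qquad a_j=\frac{\varsigma y_j}{1+\gamma_j},\qquad\beta_j=\omega_j(y_j)\,\frac{\gamma_{j+1}-\gamma_j}{1+\gamma_{j+1}}\in[0,1].
\]
The recursion \eqref{eq:y} becomes
\[
a_{j+1}=a_j+\beta_j\Big(\frac{m_j(y_j)}{\varsigma}-a_j\Big)+\frac{\sqrt{(1+\vartheta_j)(\gamma_{j+1}-\gamma_j)}}{1+\gamma_{j+1}}\,Z_{T-j}.
\]
Let $\Xi_j$ solve the same recursion with $\beta_j=0$ and $\Xi_0=a_0$. Subtracting the two recursions gives
\begin{equation}\label{eq:aXi}
|a_l-\Xi_l|\le\sum_{j<l}\beta_j\big(|\Xi_j|+R_0/\varsigma\big).
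\end{equation}

Let $j_0$ be the first index with $\gamma_{j_0}\ge\vartheta/200$. By \eqref{eq:grid}, $\gamma_0\le2T^{-3}$ and $\gamma_n\ge T^2$. So $j_0$ exists, and
\[
\gamma_{j_0}\le\vartheta/100,\qquad g_{j_0}\ge\vartheta/400,\qquad g_0\le\vartheta g_{j_0}/10 .
\]
The assumption on $\varsigma$ gives $R_0/\varsigma\le0.01\,\vartheta\sqrt{dg_{j_0}}$.

We have $\Xi_l\sim\cN(0,\psi_lI)$, with $\psi_0\le g_0$ and
\[
\psi_{j+1}-\psi_j=(1+\vartheta_j)\frac{\gamma_{j+1}-\gamma_j}{(1+\gamma_{j+1})^2}=(1+\vartheta_j)\frac{g_{j+1}-g_j}{1+h_jg_j}.
\]
Hence $\psi_l\le2g_l$ for all $l$. For $l\ge j_0$,
\[
\psi_l\ge(1+\vartheta)(1-hg_l)(g_l-g_0)\ge(1+0.8\vartheta)(1-hg_l)g_l .
\]
With probability at least $1-2Te^{-cd\vartheta^2}$, every $|\Xi_l|$ is within a factor $1\pm\vartheta/100$ of $\sqrt{d\psi_l}$. We work on this event. With $\varrho_l=\sqrt{dg_l(1-hg_l)}$, it implies
\[
|\Xi_l|\le1.43\sqrt{dg_l}\quad\text{for all }l,\qquad|\Xi_l|\ge(1+0.3\vartheta)\varrho_l\quad\text{for }l\ge j_0 .
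\]

We show by induction on $l\ge j_0$ that
\begin{equation}\label{eq:induction}
|a_l|-2R_0/\varsigma\ge\varrho_l\qquad\text{and}\qquad\omega_l(y_l)\le\pi .
\end{equation}
If this holds for all indices in $[j_0,l)$, then $\sum_{j<l}\beta_j\le\gamma_{j_0}+T\pi\le\vartheta/50$. By \eqref{eq:aXi}, $|a_l-\Xi_l|\le0.03\,\vartheta\sqrt{dg_l}$. Therefore
\[
|a_l|-2R_0/\varsigma\ge(1+0.3\vartheta)\varrho_l-0.05\,\vartheta\sqrt{dg_l}\ge\varrho_l .
\]
Using this and $\gamma-\log(1+\gamma)\ge\frac{\gamma^2}{2(1+\gamma)}$, we obtain
\begin{align*}
\log\frac{Z_l^q(y_l)}{Z_l^p(y_l)}
&\ge\frac{1+\gamma_l}2|a_l|\Big(|a_l|-\frac{2R_0}\varsigma\Big)-\frac d2\log(1+\gamma_l)\\
&\ge\frac d2\Big(\gamma_l(1-hg_l)-\log(1+\gamma_l)\Big)\ge\frac{dg_l^2}5\ge2\log\frac1\pi .
\end{align*}
So $\omega_l(y_l)\le Z_l^p(y_l)/(\pi Z_l^q(y_l))\le\pi$, which completes the induction.

At $l=n$, \eqref{eq:induction} gives $|Y_1|=\sqrt{\oa_1}\,\varsigma|a_n|/g_n\ge\varsigma\sqrt d/2$. By \eqref{eq:X1}, $|X_1|\le\varsigma\sqrt d/4$ except with probability $e^{-d/2}$. These bounds hold under every coupling, which proves (a).

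\paragraph{Part (b).}
Here $m_j(\cdot)\equiv0$. For $\epsilon\in\{\pm1\}^d$, take $\eta_t=\eta_t^\star$, and let the $i$th diagonal entry of $\Sigma_t$ be $\alpha_t(1-\alpha_t)$ if $\epsilon_i=1$ and $\sigma_t^{\star2}$ otherwise. The ratio of these two values is $(1-\oa_th/2)^{-1}$. It lies in $[1,1+h]$, and is at least $1+h/4$ when $\lambda_j\ge1$.

Use the exact denoiser $D_j\equiv0$ for $j<n-1$, and put $\lambda=\lambda_{n-1}$. The coordinates of $y_{n-1}$ are independent centered Gaussians. Their variance is $\lambda$ if $\epsilon_i=-1$ and $(1+\vartheta)\lambda$ if $\epsilon_i=1$, for a common $\vartheta\in[h/8,h]$. Define
\[
B_\epsilon=\Big\{z\in\bR^d:\ \sum_i\epsilon_i\ind\{|z_i|>\sqrt\lambda\}\ge c_1dh\Big\}.
\]
Draw $\epsilon$ uniformly. At $z=y_{n-1}$, the summands are i.i.d.\ with mean at least $2c_1h$, if the absolute constant $c_1$ is small. At any fixed $z$, they are independent with mean zero. Let $\nu$ be the rescaled version of $\nu_2$. Applying Hoeffding's inequality in both cases and averaging, we find an $\epsilon$ for which
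\[
\bP(y_{n-1}\notin B_\epsilon)+\nu(B_\epsilon)\le2e^{-c_1^2dh^2/2}.
\]

Set $D_{n-1}=x^\circ\ind_{B_\epsilon}$, for a vector $x^\circ$ of length $T\sqrt d$. The error in the statement equals $\lambda Td\,\nu(B_\epsilon)$. This is at most $e^{-cdh^2}$, because $T\le\sqrt d$ implies $dh^2\ge\log^2T$. When $y_{n-1}\in B_\epsilon$, the last step shifts $Y_1$ by $\sqrt{\oa_1}\,\Delta_{n-1}x^\circ/\lambda_n$, which has length at least $2\sqrt d$. Apart from this shift, $Y_1$ is Gaussian with covariance at most $2T^{-2}I$. So $|Y_1|\ge\sqrt d$ except with probability $e^{-cdh^2}$, and \eqref{eq:X1} completes the proof. \qed

\section{Proof of lemmas and corollaries}

\subsection{Proof of Lemma~\ref{lem:norm}}

(i) Markov's inequality gives $\bP(|\xi|>(1+x)\|\xi\|_*)\le e^{-Kx}$. Thus $|\xi|/\|\xi\|_*$ is stochastically dominated by $1+\mathsf e/K$, where $\mathsf e$ is a standard exponential variable. Finally $\|\mathsf e\|_{L^K}\le K$.

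(ii) If $a=\max_i\|\xi_i\|_*$, then $\E\exp(K\max_i|\xi_i|/a)\le Te^K\le e^{2K}$. Apply Jensen's inequality to the square root.

(iii) In the scalar case $\E e^{2\beta M-2\beta^2\Gamma}=1$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:mgf}
\E e^{\beta M}\le\big(\E e^{2\beta^2\Gamma}\big)^{1/2},\qquad\beta\in\bR .
\end{equation}
With $2\beta^2=K/\|\Gamma\|_*$ we get $\E e^{|\beta M|}\le2e^{K/2}\le e^K$, which is the first claim. In the vector case, apply \eqref{eq:mgf} to $\ip gM$, where $g$ is an independent standard Gaussian vector. For $0<\beta\le1/(8v_2)$,
\[
\E e^{\beta|M|^2/2}=\E e^{\sqrt\beta\ip gM}\le\big(\E e^{2\beta g^\top\Gamma g}\big)^{1/2}=\big(\E\det(I-4\beta\Gamma)^{-1/2}\big)^{1/2}\le e^{2\beta v_1}.
\]
Take $\beta=2K/(4v_1+16Kv_2)$. \qed

\subsection{Proof of Lemma~\ref{lem:posterior}}

Fix $j$ and drop it from the notation. The posterior is
\[
\mu_\theta(\diff x)=\exp\Big(\imath+\ip W{x-X}-\frac\lambda2|x-X|^2\Big)\pdata(\diff x),
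\]
where the normalizing constant $\imath$ is the information density, so that $\E\imath=I(X;\theta)$. Partition $\cX$ into at most $e^{K-4}$ cells of diameter at most $2T^{-C_1}\le2/\sqrt\lambda$. If $X$ lies in a cell $B$ whose barycenter under $\pdata$ is $x_B$, Jensen's inequality on $B$ gives
\[
e^{-\imath}\ge\pdata(B)\exp\big(\ip W{x_B-X}-2\big).
\]
Averaging the reciprocal over $W$ and then over $X$ gives $\E e^\imath\le e^{K-4}e^4=e^K$. In particular $I(X;\theta)\le K$.

Draw $X'\sim\mu_\theta$, conditionally independent of $X$. Put $q=\lambda|X'-X|^2$ and $\ell=\ip W{X'-X}$. Then
\[
\E e^{-\imath-\ell/2+3q/8}=\E\int\exp\Big(\frac12\ip W{x-X}-\frac\lambda8|x-X|^2\Big)\pdata(\diff x)=1 .
\]
By Cauchy--Schwarz, $\E e^{(3q-4\ell)/16}\le(\E e^\imath)^{1/2}\le e^{K/2}$. So $\zeta=(3q-4\ell)_+$ satisfies $\|\zeta\|_*\le16K$.

Exchanging $X$ and $X'$ preserves the law of $(X,X',\theta)$. It fixes $q$ and sends $\ell$ to $q-\ell$. Hence $\zeta'=(4\ell-q)_+$ has the same law as $\zeta$. From $2q\le\zeta+\zeta'$ and $4|\ell|\le q+\zeta+\zeta'$ we get $\|q\|_*\le16K$ and $\|\ell\|_*\le12K$. The lemma follows from
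\[
\lambda|X-m|^2\le\E[q\mid X,\theta],\qquad2\lambda\tr V=\E[q\mid\theta],\qquad\ip W{m-X}=\E[\ell\mid X,\theta]. \tag*{\qedsymbol}
\]

\subsection{Proof of Lemma~\ref{lem:calibrated}}

Let $e(\lambda)$ be the minimum mean squared error for estimating $X$ from $\lambda X+\cN(0,\lambda I)$, and let $e_j=e(\lambda_j)=\E\tr V_j$. The function $e$ is nonincreasing. The I--MMSE identity \citep{guo2005} states that $I(X;\theta_j)=\frac12\int_0^{\lambda_j}e(\lambda)\,\diff\lambda$. So $\int_0^{\lambda_n}e\le2K$ by Lemma~\ref{lem:posterior}. Summation by parts gives
\begin{equation}\label{eq:mmse}
\sum_j\Delta_j(e_j-e_{j+1})\le h\sum_j\lambda_j(e_j-e_{j+1})\le2hK,\qquad\sum_j\Delta_je_j\le2K+2hK\le4K .
\end{equation}
By convexity, the KL divergence between the initial laws is at most $\lambda_0R^2/2\le T^{-5}$.

\paragraph{KL bound.}
Given $\cG_j$, the increment $\theta_{j+1}-\theta_j$ has law $\cN(\Delta_jX,\Delta_jI)$. Its divergence from $\cN(\Delta_jm_j,\Delta_jI)$ is $\Delta_j|X-m_j|^2/2$. The expected divergence between the $j$th transitions of $P$ and $Q^\star$ is therefore
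\[
\frac{\Delta_je_j}2-I(X;\theta_{j+1}\mid\theta_0,\dots,\theta_j)=\frac12\int_{\lambda_j}^{\lambda_{j+1}}(e_j-e(\lambda))\,\diff\lambda\le\frac{\Delta_j}2(e_j-e_{j+1}).
\]
Sum over $j$ and use \eqref{eq:mmse}.

\paragraph{TV bound.}
Fix $j$ and write $\lambda,\Delta,m,V$ for the quantities at that step. The forward model adds $\cN(0,\Delta I)$ to $\theta_j+\Delta X$, whereas $Q^\star$ adds it to $F(\theta_j)$, where $F(\theta)=\theta+\Delta m(\theta)$. By the triangle inequality and data processing, it suffices to sum $\TV(F(\theta_j),\theta_j+\Delta X)$ over $j$, with $\theta_j$ drawn from the forward model.

Let $p$, $f$ and $g$ be the densities of $\theta_j$, $F(\theta_j)$ and $\theta_j+\Delta X$. The map $F$ is the gradient of a smooth strongly convex function, so it is a diffeomorphism, and $f(F(\theta))=p(\theta)/\det(I+\Delta V)$. By Jensen's inequality,
\begin{align*}
g(F(\theta))&=p(\theta)\int\exp\Big(\frac\Delta\lambda\ip{\theta-\lambda x}{x-m}-\frac{\Delta^2}{2\lambda}|x-m|^2\Big)\mu_{j,\theta}(\diff x)\\
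&\ge p(\theta)\exp\Big(-\Delta\tr V-\frac{h\Delta}2\tr V\Big).
\end{align*}
Now use $\TV(f,g)\le\int f\,(\log(f/g))_+$ and $\log(1+x)\ge x/(1+x)$:
\[
\TV(f,g)\le\Delta\,\E\big[\tr V-\tr\big(V(I+\Delta V)^{-1}\big)\big]+\frac{h\Delta}2e_j .
\]
Given $\theta_j$, the quantity $\tr(V(I+\Delta V)^{-1})$ is the error of the best affine estimator of $X$ from $\theta_{j+1}$. Its expectation is thus at least $e_{j+1}$. By \eqref{eq:mmse}, the sum over $j$ is at most $4hK$. The initial error is at most $hK$ by Pinsker's inequality. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}

We have $\diff Q/\diff Q^\star=e^{M-S/2}$, where $M=\sum_j\ip{u_j}{\theta_{j+1}-\theta_j-\Delta_jm_j}$. Under $Q^\star$, the summands are conditionally centered Gaussians with total conditional variance $S$. Stop the sum just before this variance exceeds $x^2$. Chebyshev's inequality then gives Lenglart's bound
\[
Q^\star(|M|>x)\le x^{-2}\,\E_{Q^\star}[S\wedge x^2]+Q^\star(S>x^2).
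\]
Integrating over $x\in(0,1)$ yields $\E_{Q^\star}[1\wedge|M|]\le3\,\E_{Q^\star}[1\wedge\sqrt S]$. Hence
\[
\TV(Q,Q^\star)=\E_{Q^\star}\big(1-e^{M-S/2}\big)_+\le\E_{Q^\star}\big[1\wedge(|M|+S/2)\big]\le4\,\E_{Q^\star}[1\wedge\sqrt S].
\]
For any path functional $0\le F\le1$, Lemma~\ref{lem:calibrated} gives
\[
\E_{Q^\star}F\le2\,\E F+2\int\big(\sqrt{\diff P}-\sqrt{\diff Q^\star}\big)^2\le2\,\E F+2\,\KL(P\,\|\,Q^\star)\le2\,\E F+4hK .
\]
Taking $F=1\wedge\sqrt S$ gives $\TV(Q,Q^\star)\le C\mathcal D$. The first claim now follows from Lemma~\ref{lem:calibrated}, and the second from taking $F=\ind_G$. \qed

\subsection{Proof of Lemma~\ref{lem:size}}

Suppose that $x_0=0$ and $x_{j+1}=(1-\ol b_jh_j)x_j+z_j$. Then $x_j=\sum_{i<j}z_i-\sum_{i<j}\ol b_ih_ix_i$. Since $\sum_i|\ol b_i|h_i\le\delta H\le1/2$, this implies
\begin{equation}\label{eq:gronwall}
\max_{j\le l}|x_j|\le2\max_{j\le l}\Big|\sum_{i<j}z_i\Big| .
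\end{equation}
Apply this to \eqref{eq:Nbar}. By \eqref{eq:f} and Cauchy--Schwarz,
\[
|\ol N_l|^2\le12\bigg(\max_{j\le l}\Big|\sum_{i<j}\ol A_iw_i\Big|^2+4\delta^2\lambda_l\cV+\delta^2\Big(\sum_{i<l}h_i|W_i|\Big)^2\bigg).
\]
By Lemma~\ref{lem:norm}(ii) and (iii), the first term has norm at most $C\delta^2\lambda_l(d+K)$. The second is controlled by \eqref{eq:V}. For the third, note that $h_i\sqrt{\lambda_i}\le3(\sqrt{\lambda_{i+1}}-\sqrt{\lambda_i})$, so $\sum_{i<l}h_i\sqrt{\lambda_i}\le3\sqrt{\lambda_l}$. Cauchy--Schwarz gives
\[
\Big(\sum_{i<l}h_i|W_i|\Big)^2\le3\sqrt{\lambda_l}\sum_{i<l}h_i\sqrt{\lambda_i}\,\frac{|W_i|^2}{\lambda_i}.
\]
By Lemma~\ref{lem:norm}(iii), $\big\||W_i|^2/\lambda_i\big\|_*\le4d+16K$. The right side thus has norm at most $C\lambda_l(d+K)$. \qed

\subsection{Proof of Lemma~\ref{lem:stability}}

\paragraph{Step 1: the displacement as a scalar tilt.}
Define
\[
\Phi_0=0,\qquad\Phi_{j+1}=(1-\ol b_jh_j)\Phi_j+\ip{\ol f_j}{X-m_j},\qquad U_j=e^{\Phi_j}.
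\]
Comparison with \eqref{eq:Nbar} shows by induction that $\Phi_j-\ip{\ol N_j}X$ is $\cF_j$-measurable. The measure $\mu_{j,\theta_j+\ol N_j}$ is the tilt of $\mu_{j,\theta_j}$ by $e^{\ip{\ol N_j}x}$. Therefore
\begin{equation}\label{eq:tilt}
m_j(\theta_j+\ol N_j)-m_j=\frac{g_j}{\E[U_j\mid\cF_j]},\qquad g_j\coloneqq\E\big[(U_j-1)(X-m_j)\mid\cF_j\big].
\end{equation}

\paragraph{Step 2: the tilt is small and has little drift.}
By \eqref{eq:f}, $\ip{\ol f_j}{X-m_j}=\zeta_j+a_j'$, where
\[
\zeta_j=\ip{\ol A_jw_j}{X-m_j},\qquad
a_j'=\Delta_j\ip{(\ol A_j-\ol b_jI)(X-\wh m_j)}{X-m_j}-\ol b_jh_j\ip{W_j}{X-m_j}.
\]
Given $\cG_j$, the term $a_j'$ is fixed, and $\zeta_j$ is a centered Gaussian with variance $\tau_j^2\le\delta^2\Delta_j|X-m_j|^2$. Moreover,
\[
\sum_j\tau_j^2\le\delta^2\cV,\qquad\sum_j|a_j'|\le\delta\cV+\delta h\sum_j|\ip{W_j}{X-m_j}| .
\]
By \eqref{eq:V} and Lemma~\ref{lem:posterior}, both sums have norm at most $C\kappa$. By Lemma~\ref{lem:norm}(ii) and (iii),
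\[
\Big\|\max_{l\le n}\Big|\sum_{j<l}\zeta_j\Big|\Big\|_*\le C\sqrt{K\cdot\delta^2KH}\le C\kappa .
\]
Hence \eqref{eq:gronwall} gives $\|\max_j|\Phi_j|\|_*\le C\kappa$.

Put $a_j=a_j'-\ol b_jh_j\Phi_j$, so that $\Phi_{j+1}-\Phi_j=\zeta_j+a_j$. Let
\[
B=\max_{j\le n}|\Phi_j|+\sum_j(|a_j|+\tau_j^2),\qquad\Psi=e^B-1 .
\]
Then $\|B\|_*\le C\kappa\le1$. Since $\Psi\le Be^B$, Lemma~\ref{lem:norm}(i) gives
\begin{equation}\label{eq:Psi}
\|\Psi\|_{L^2}\le\|\Psi\|_{L^{K/2}}\le\|B\|_{L^K}\|e^B\|_{L^K}\le C\kappa .
\end{equation}
Also $\E[U_{j+1}-U_j\mid\cG_j]=U_j(e^{a_j+\tau_j^2/2}-1)$. Using $\sum_j(e^{x_j}-1)\le e^{\sum_jx_j}-1$ for $x_j\ge0$, we get
\begin{equation}\label{eq:U}
\max_{j\le n}|U_j-1|\le\Psi,\qquad\sum_j\big|\E[U_{j+1}-U_j\mid\cG_j]\big|\le\Psi .
\end{equation}

\paragraph{Step 3: the good event.}
For $j\le n$ let
\[
\cE_j=\big\{\lambda_j\tr V_j\le16K,\ \ \E[\Psi^2\mid\cF_j]\le1/64\big\}\in\cF_j,\qquad\cE=\bigcap_{j\le n}\cE_j .
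\]
By Lemmas~\ref{lem:norm}(i) and~\ref{lem:posterior}, the first condition fails with probability at most $e^{-K}$. By Markov's inequality, \eqref{eq:Psi} and \eqref{eq:small}, the second fails with probability at most $(C\kappa)^{K/2}\le e^{-K}$. So $\bP(\cE^{\mathrm c})\le2Te^{-K}$.

On $\cE_j$ we have $\E[U_j\mid\cF_j]\ge1/2$, and $|g_j|^2\le\tr V_j/64$ by Cauchy--Schwarz. By \eqref{eq:tilt},
\begin{equation}\label{eq:crude}
|m_j(\theta_j+\ol N_j)-m_j|^2\le4|g_j|^2\le K/\lambda_j\qquad\text{on }\cE_j .
\end{equation}
This proves the second assertion of the lemma.

\paragraph{Step 4: duality.}
Let $v_j=g_j\ind_{\cE_j}$, which is bounded and $\cF_j$-measurable, and let $\Theta=\E\sum_j\Delta_j|v_j|^2$. Consider
\[
L_l\coloneqq\sum_{j<l}\Delta_j\ip{v_j}{X-m_j}=\sum_{j<l}\ip{v_j}{\theta_{j+1}-\theta_j-\Delta_jm_j}-\sum_{j<l}\ip{v_j}{w_j}.
\]
The first sum on the right is an $(\cF_l)$-martingale. Its conditional variances are $v_j^\top(\Delta_jI+\Delta_j^2V_j)v_j\le2\Delta_j|v_j|^2$, because $\Delta_j\tr V_j\le16hK\le1$ on $\cE_j$. The second sum is a $(\cG_l)$-martingale with conditional variances $\Delta_j|v_j|^2$. Doob's inequality, applied to each sum, gives
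\[
\big\|\max_{l\le n}|L_l|\big\|_{L^2}\le5\sqrt\Theta .
\]
By the definition of $g_j$ and summation by parts,
\[
\Theta=\E\sum_j(U_j-1)(L_{j+1}-L_j)=\E\big[(U_n-1)L_n\big]-\E\sum_jL_{j+1}(U_{j+1}-U_j).
\]
The variable $L_{j+1}$ is bounded and $\cG_j$-measurable. We may therefore replace $U_{j+1}-U_j$ by its conditional expectation given $\cG_j$. By \eqref{eq:U} and \eqref{eq:Psi},
\[
\Theta\le2\,\E\big[\Psi\max_{l\le n}|L_l|\big]\le C\kappa\sqrt\Theta ,
\]
so $\Theta\le C\kappa^2$. Finally, $\Sin\le4R^2\lambda_n$ always. Together with \eqref{eq:crude} and \eqref{eq:K}, this gives
\[
\E\Sin\le4\Theta+8R^2\lambda_nTe^{-K}\le C\kappa^2+T^{-2}. \tag*{\qedsymbol}
\]

\subsection{Proof of Lemma~\ref{lem:measure}}

Write $\rho=\dF$. Take $\Lambda_0=1$, and fix $l\ge1$.

\paragraph{Construction.}
By \eqref{eq:f} and \eqref{eq:Nbar}, $\ol N_{j+1}-\ol N_j=\ol A_jw_j+\Delta_jq_j$, where
\[
q_j=(\ol A_j-\ol b_jI)(X-\wh m_j)-\ol b_j(W_j+\ol N_j)/\lambda_j .
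\]
We spread each term $\ol A_iw_i$ over the steps that remain before $l$. For $j<l$ let
\[
p_j=\sum_{i<j}\frac{\ol A_iw_i}{\lambda_l-\lambda_{i+1}},\qquad\text{so that}\qquad\sum_{j<l}\Delta_jp_j=\sum_{i<l-1}\ol A_iw_i .
\]
Put $B_j=0$ for $j<l-1$ and $B_{l-1}=\ol A_{l-1}$. With $v_j=p_j+q_j$ and $\wt w_j=(I+B_j)w_j+\Delta_jv_j$, we have
\[
\theta_l+\ol N_l=\lambda_lX+W_0+\sum_{j<l}\wt w_j .
\]
Define
\[
\Lambda_l=\prod_{j<l}\det(I+B_j)\exp\Big(\frac{|w_j|^2-|\wt w_j|^2}{2\Delta_j}\Big).
\]
Both $B_j$ and $v_j$ are $\cG_j$-measurable, and $\|B_j\|\le1/2$. By an affine change of variables, the $j$th factor has conditional mean one given $\cG_j$, and weighting by it gives $\wt w_j$ the conditional law $\cN(0,\Delta_jI)$. So under $\Lambda_l\,\diff\bP$, the tuple $(X,W_0,\wt w_0,\dots,\wt w_{l-1})$ has the law that $(X,W_0,w_0,\dots,w_{l-1})$ has under $\bP$. This proves the identity in the lemma.

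\paragraph{Energy of the drift.}
Let $\mathcal S=\sum_{j<l}\Delta_j|v_j|^2$. Lemmas~\ref{lem:norm}(iii) and~\ref{lem:size} give $\big\||W_j+\ol N_j|^2\big\|_*\le C\lambda_j(d+K)$. Since $\ol b_j^{\,2}\le\min\{\delta^2,\rho^2/d\}$, this and \eqref{eq:V} imply
\[
\Big\|\sum_{j<l}\Delta_j|q_j|^2\Big\|_*\le CH(\rho^2+K\delta^2).
\]
Next apply Lemma~\ref{lem:norm}(iii) to each $p_j$ and exchange the order of summation:
\[
\Big\|\sum_{j<l}\Delta_j|p_j|^2\Big\|_*\le C(\rho^2+K\delta^2)\sum_{i<l-1}\frac{\Delta_i}{\lambda_l-\lambda_{i+1}}\le C(\rho^2+K\delta^2)\log T .
\]
The last step uses $\lambda_l-\lambda_{i+1}\ge(l-1-i)\Delta_i$. Therefore, except with probability $e^{-K}\le T^{-2}$,
\[
\mathcal S\le\mathcal S_0\coloneqq C(\rho^2+K\delta^2)\log T .
\]

\paragraph{Tail of $\Lambda_l^{-1}$.}
Put $B=B_{l-1}$, $J=B+B^2/2$ and $\omega=w_{l-1}/\sqrt{\Delta_{l-1}}$. The matrix $B$ is symmetric, and
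\[
-\log\Lambda_l=\frac{\mathcal S}2+\sum_{j<l}\ip{(I+B_j)v_j}{w_j}+\big(\omega^\top J\omega-\tr J\big)+\big(\tr J-\log\det(I+B)\big).
\]
The second term has conditionally Gaussian increments with total conditional variance at most $4\mathcal S$. The probability that it exceeds $4\sqrt{\mathcal S_0\log T}$ while $\mathcal S\le\mathcal S_0$ is at most $T^{-2}$.

For the third term, condition on $\cG_{l-1}$. The Hanson--Wright inequality \citep[Theorem~6.2.1]{vershynin2018} bounds its tail at $x$ by $2\exp(-c\min\{x^2/\|J\|_{\mathsf F}^2,\,x/\|J\|\})$. As $\|J\|\le\|J\|_{\mathsf F}\le2\rho$, it exceeds $C\rho\log T$ with probability at most $T^{-2}$.

The fourth term is at most $2\rho^2$, because $x+x^2/2-\log(1+x)\le2x^2$ for $|x|\le1/2$. By \eqref{eq:small}, $K\delta^2\log^2T\le C$. So $-\log\Lambda_l\le C+C(\rho+\rho^2)\log T$, except with probability $3T^{-2}$. \qed

\subsection{Proof of Corollary~\ref{cor:practical}}

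By \eqref{eq:grid}, the range \eqref{eq:range} gives $0\preceq A_t\preceq(\sqrt{1+h}-1)I$. It also gives $0\le b_t\le\frac2{1+\sqrt{\alpha_t}}-1\le1-\alpha_t\le h$. So $\dop\le h$, and \eqref{eq:cor} follows from Theorem~\ref{thm:main}.

If $T\ge\sqrt d\log^2T$, then $\dF\le h\sqrt d\le2C_1/\log T$. The amplification factor in Theorem~\ref{thm:standard} is then bounded by a constant.

For Analytic-DPM, recall that $e_j=\E\tr V_j$. The identity $(1-\oa_t)\E|s_t^\star(X_t)|^2=d-\lambda_je_j$ gives
\[
\sigma_t^2/\sigma_t^{\star2}=1+h_j\lambda_je_j/d .
\]
The same identity shows that $\lambda_je_j\le d$, and the I--MMSE bound in the proof of Lemma~\ref{lem:calibrated} shows that $\lambda_je_j\le2K$. Hence $\dF\le h\max_j\lambda_je_j/(2\sqrt d)\le h\sqrt K$, and so $\dF\log T\le Ck\log^3T/T$. If $k\log^3T\le T$, the amplification factor is again bounded by a constant. Otherwise the claim is trivial. \qed

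\end{document}
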